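# LEARNING PERRON WEIGHTS FROM THE ECHO OF COMPRESSION NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In compressed diffusion over a directed network, the bit-rate that an agent should use depends on its Perron weight, which the agent cannot compute from its own links. We ask whether this weight can be learned with *no additional communication*, and show that it can. The random error of the agent's compressor spreads through the network and returns scaled by the Perron weight. We turn this echo into a local estimator that leaves the learning algorithm untouched. For $N$ agents, mixing time $\tau$ and model dimension $M$, the estimator attains relative accuracy $\varepsilon$ on the Perron vector in order $\tau N^{3/2}/(M\varepsilon^2)$ iterations, when the step-size is small. We prove a matching lower bound for the individual agent, which applies to every estimator based on its observations. The results yield a near-optimal bit allocation in which each agent decides alone.

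**Index Terms**— Diffusion strategy, randomized quantizers, Perron vector, directed networks, minimax estimation.

## 1. INTRODUCTION AND RELATED WORK

In decentralized learning, agents process streaming data and repeatedly average their estimates with those of their neighbors [1]. Over a directed graph, each agent chooses the weights on its incoming links. Its influence on the common solution is its entry $\pi_k$ in the Perron vector of the combination matrix. This entry depends on who listens to the agent, on who listens to them, and so on.

Carpentiero, Matta and Sayed showed that Perron weights also govern the value of communication. In their Adapt-Compress-Then-Combine (ACTC) strategy [2], the compression error of agent $k$ enters the steady-state error bound with weight $\pi_k^2$. Doubling $\pi_k$ therefore calls for one more bit [3]. To apply this rule, an agent must know how influential it is.

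There are three lines of work on obtaining such information: i) *auxiliary recursions*, in which labeled agents exchange $N$-dimensional vectors to run a power iteration. These are used for online bit allocation in [4], and for learning over directed graphs in [5–8]; ii) *blind centrality estimation*, which uses signals observed at all nodes [9]; and iii) *active probing*. The closest work, by Tyloo and Delabays [10], is of the last kind. They inject a slow sinusoid at one node and infer the network size from the response, assessing the effect of noise numerically.

This work considers an agent that runs ACTC unchanged and only listens. *Can it learn its Perron weight, and how long must it listen?* Our starting point is that a randomized compressor already injects a probe, since its error is white and is known to the agent. Correlating an output with a white input is classical in system identification [11], and private random excitation is the basis of dynamic watermarking [12]. Here the response of interest is typically of size $1/N$, the other agents produce noise as strong as the probe, and the noise levels depend on the state.

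Specifically: i) we construct an estimator that needs no messages, identifiers or added signals, and bound its error on every strongly-connected network; ii) we prove that its listening time is minimax optimal in $N$, $\tau$, $M$ and $\varepsilon$; and iii) we use it to decentralize bit allocation, an extension proposed in [3]. To our knowledge, neither an upper nor a lower bound was available for this estimation problem.

**Notation.** The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. We write $[\![X]\!]=(\mathbb E\|X\|^2)^{1/2}$. The letter $C$ and the symbol $\lesssim$ involve absolute constants only. Constants in $O(\cdot)$ may depend on the network, data and compressors, but not on the step-size or on time. An $N\times N$ matrix acts blockwise on a stack of $N$ vectors.

## 2. BACKGROUND

Agent $\ell$ observes $d_{\ell,i}=u_{\ell,i}^\top w_\ell^o+v_{\ell,i}$, with $u_{\ell,i}\in\mathbb R^M$. The data are i.i.d. over time and independent across agents. The regressors have finite fourth moments. The noise $v_{\ell,i}$ is independent of them, with zero mean and finite positive variance.

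The risk $J_\ell(w)=\mathbb E(d_{\ell,i}-u_{\ell,i}^\top w)^2$ has Hessian $H_\ell=2\mathbb E\,u_{\ell,i}u_{\ell,i}^\top$ and stochastic gradient $g_{\ell,i}(w)=2u_{\ell,i}(u_{\ell,i}^\top w-d_{\ell,i})$. We set $\eta=\max_\ell\|H_\ell\|$.

### 2.1. Network and Diffusion Strategy

**Assumption 1 (Network and Convexity).** *The combination matrix $A=[a_{\ell k}]$ is left-stochastic and primitive, and at least one $H_\ell$ is positive definite.* □

Let $\pi$ be the Perron vector, so that $A\pi=\pi$ and $\sum_\ell\pi_\ell=1$. Let $w^\star$ minimize $\sum_\ell\pi_\ell J_\ell$, and let $R_{s,\ell}$ be the covariance of $g_{\ell,i}(w^\star)$. For $0<\mu\le1/\eta$ and $\zeta\in(0,1)$, the ACTC strategy is

$$
\begin{aligned}
\delta_{\ell,i}&=w_{\ell,i-1}-\mu\, g_{\ell,i}(w_{\ell,i-1})-q_{\ell,i-1},\\
q_{\ell,i}&=q_{\ell,i-1}+\zeta\, Q_\ell(\delta_{\ell,i}),\qquad
w_{k,i}=\sum_\ell a_{\ell k}\,q_{\ell,i}.
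\end{aligned}\tag{1}
$$

We denote the history up to time $i$ by $\mathcal F_i$, and define $P=A^\top$ and $B=(1-\zeta)I+\zeta P$.

A *mixing time* is any integer $\tau\ge1$ such that all rows of $B^\tau$ are within $\ell_1$ distance one of each other. By Dobrushin's contraction inequality, every $\varphi\in\mathbb R^N$ with zero sum satisfies

$$
\|\varphi^\top B^t\|_1\le2^{-\lfloor t/\tau\rfloor}\|\varphi\|_1.\tag{2}
$$

### 2.2. Compression Operators

**Assumption 2 (Compression Operators).** *The operators are memoryless and independent across agents. Given the input $\delta$, the error $e=Q_\ell(\delta)-\delta$ satisfies $\mathbb Ee=0$ and $\mathbb E\|e\|^2\le\omega\|\delta\|^2$.* □

This is the class considered in [3]. We call an operator *spread* if, in addition, $\mathbb E\,ee^\top\le(\omega/M)\|\delta\|^2I$. The next assumption concerns only the listening agent $k$.

**Assumption 3 (Probe).** *The randomness of $Q_k$ provides a vector $z\in[-1,1]^M$. Given the input $\delta$, the pairs $(z_m,e_m)$, $m=1,\dots,M$, are independent, with $\mathbb Ez_m=0$ and $\mathbb E\,z_me_m\ge0$. For some $\gamma>0$, the function $\kappa(\delta)=\mathbb E\,z^\top e$ satisfies*

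$$
\mathbb P\big[\kappa(\delta_{k,i})\ge\mu\gamma M\,\big|\,\mathcal F_{i-1}\big]\ge1/4.\tag{3}
$$
□

For a quantizer, $z$ is the rounding error normalized by the quantization step. In Sec. 4 we verify Assumption 3 for two standard quantizers, with $\gamma$ independent of $\mu$ and of the network.

### 2.3. Noise Levels

Let $\bar q$ be the fixed point of (1) with exact gradients and no compression. Let $s_{\ell,i}$ and $e_{\ell,i}$ be the gradient noise and the compression error. In the variables $x_i=(q_i-\bar q)/(\mu\zeta)$, recursion (1) becomes

$$
x_i=\mathcal Bx_{i-1}+n_i,\qquad n_{\ell,i}=e_{\ell,i}/\mu-s_{\ell,i},\tag{4}
$$

where $\mathcal B$ has blocks $\mathcal B_{k\ell}=B_{k\ell}I-\mu\zeta P_{k\ell}H_k$. Given $\mathcal F_{i-1}$, the vectors $n_{\ell,i}$ are centered and independent across agents.

**Lemma 1 (Noise Levels).** *Let Assumptions 1–2 hold, with $\zeta(1+\omega)\le1/2$. For sufficiently small $\mu$, there is a time $i_0$ such that, for all $i\ge i_0$ and all $\ell,m$,*

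$$
\mathbb E\|\mathrm{Cov}(n_{\ell,i+1}|\mathcal F_i)\|\le\sigma^2,\quad
[\![x_{\ell,i}-x_{m,i}]\!]^2\le6\tau M\sigma^2,\quad
[\![x_{\ell,i}]\!]^2\le c/\mu,\tag{5}
$$

*with $c$ independent of $\mu$. One can take $\sigma^2=C(1+\omega)\max_\ell\|R_{s,\ell}\|$ if all operators are spread, and the same expression with $\mathrm{Tr}(R_{s,\ell})$ otherwise. If $q_0=\bar q$, one can take $i_0=0$.*

*Proof.* See Appendix A. ■

Thus $\sigma$ involves only the local noise covariances and the compressors.

## 3. LEARNING THE PERRON WEIGHT

### 3.1. The Echo Estimator

Agent $k$ divides $T=4LK$ iterations into $K$ frames, each made of four slots of length $L$. Within a frame we index time by $j=1,\dots,4L$.

— *Baseline slot.* The agent averages its states $q_{k,j}$.

— *Recording slot.* The agent accumulates its probes, starting from $S_0=0$:

$$
S_j=S_{j-1}+\chi_jz_j.
$$

Here $\chi_j=1$ if $j$ is in this slot and $\|S_{j-1}\|^2\le4ML$, and $\chi_j=0$ otherwise. The agent also computes $D=\sum_j\chi_j\kappa(\delta_{k,j})$.

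— *Waiting slot.* The recorded errors spread over the network.

— *Listening slot.* The agent averages its states again and subtracts the baseline, obtaining a vector $Y$.

The estimate is

$$
\widehat\pi_k=\frac{\sum_{\rm frames}S_{4L}^\top Y}{\zeta\sum_{\rm frames}D},\tag{6}
$$

with $\widehat\pi_k=0$ if the denominator vanishes. It stores two vectors of length $M$, and its only tuning parameter is $L$. The cap on $S_j$ lets us avoid any moment condition on the iterates beyond (5).

### 3.2. Performance

**Theorem 1 (Echo Estimation).** *Let Assumptions 1–3 hold, and let (5) hold from the start of the first frame. Let $L\ge\tau$ and $\rho\triangleq4\mu\zeta\eta L\le1$. Then, with probability at least $1-e^{-K/128}$,*

$$
|\widehat\pi_k-\pi_k|\le\underbrace{\rho\,\pi_k}_{\text{adaptation}}+\underbrace{4\cdot2^{-L/\tau}}_{\text{mixing}}+|W|,\tag{7}
$$

*where the random variable $W$ satisfies*

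$$
\mathbb EW^2\le\frac{C}{\gamma^2MK}\left[\sigma^2\Big(\|\pi\|^2+\frac{\tau^2}{L^2}\Big)+\frac{c\,\mu\zeta^2\eta^2L}{M}\right].\tag{8}
$$

*Proof.* See Appendix B. ■

Since $K=T/(4L)$, the leading part of (8) is proportional to $(L\|\pi\|^2+\tau^2/L)/(MT)$. It contains two competing effects.

— *Common drift.* The noise of all agents makes the network wander during a frame. This produces the term $L\|\pi\|^2$ and favors short slots.

— *Local fluctuations.* Noise from nearby agents disturbs the two averages. This produces the term $\tau^2/L$ and favors long slots.

For balanced Perron weights, the two terms are equal when $L$ is about $\tau\sqrt N$, far beyond the mixing time.

**Corollary 1 (Listening Time).** *Under Assumption 3 and the conditions of Lemma 1, start listening at any time $i\ge i_0$. For $0<\varepsilon<1$, take*

$$
L=\tau\left\lceil\sqrt N+\log_2\frac{12N}{\varepsilon}\right\rceil,\qquad K\ge C\left(1+\frac{\sigma^2N}{\gamma^2M\varepsilon^2}\right).
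$$

*Then, for sufficiently small $\mu$, with probability at least $0.9$,*

$$
|\widehat\pi_k-\pi_k|\le\varepsilon\,\|\pi\|/\sqrt N.\tag{9}
$$

*If all agents satisfy Assumption 3 and also $K\ge C\log N$, then $\|\widehat\pi-\pi\|\le\varepsilon\|\pi\|$ with probability at least $0.9$.*

*Proof.* We have $\|\pi\|^2\ge1/N\ge\tau^2/L^2$. For small $\mu$, each deterministic term in (7) is therefore at most a third of the right side of (9), and $\mathbb EW^2\lesssim\sigma^2\|\pi\|^2/(\gamma^2MK)$. Markov's inequality gives (9). For the last claim, apply it to the sum of $W^2$ over the agents, and use a union bound on the exceptional events. ■

The scale $\|\pi\|/\sqrt N$ is the root-mean-square Perron weight. For bounded $\sigma/\gamma$ and $2^{-\sqrt N}\le\varepsilon\le\sqrt{N/M}$, accuracy (9) is reached with

$$
T\lesssim\frac{\tau N^{3/2}}{M\varepsilon^2}.\tag{10}
$$

### 3.3. Optimality

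Estimator (6) makes no direct use of the agent's data or of the individual messages it receives. The next theorem shows that using them cannot improve (10).

**Theorem 2 (Converse).** *There is an absolute constant $c_0>0$ with the following property. Let $N\ge16$, $\tau\ge32$ and $M\ge1$ be integers, and let $0<\varepsilon\le1/5$. There are two ACTC systems with the same graph, data model and quantizers, both started at $\bar q$, such that:*

*i) both satisfy the conditions of Corollary 1 at every agent, with mixing time $\tau$ and $\sigma/\gamma\le C$;*

*ii) if $T\le c_0\,\tau N^{3/2}/(M\varepsilon^2)$ and $\mu$ is sufficiently small, then every estimator based on the weights, data, compression randomness and received messages of agent 1 up to time $T$ violates (9) with probability at least $1/3$ in one of the two systems.*

*Proof.* See Appendix C. ■

In the common range of the two results, the minimax listening time is therefore $\Theta(\tau N^{3/2}/(M\varepsilon^2))$.

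For comparison, a dedicated power iteration takes order $\tau\log(N/\varepsilon)$ rounds, with $N$ extra numbers per message. It is the faster option when $M$ is small and all agents take part. When $M\ge C\sigma^2N^2/(\gamma\varepsilon)^2$, Theorem 1 with $L=\tau\lceil\log_2(12N/\varepsilon)\rceil$ and constant $K$ shows that listening takes the same order of rounds.

## 4. ILLUSTRATIVE EXAMPLES

**Dithered quantizer.** Consider a uniform quantizer with subtractive dither [13] and step $\Delta=\|\delta\|\sqrt{12\omega/M}$. Its output is

$$
Q(\delta)=\delta+\|\delta\|\sqrt{3\omega/M}\;z,\tag{11}
$$

where $z$ is uniform on $[-1,1]^M$ and independent of $\delta$. This operator is spread, and $\kappa(\delta)=\|\delta\|\sqrt{\omega M/3}$.

By (1), $\delta_{k,i}/\mu=a+2uv$, where $u=u_{k,i}$, $v=v_{k,i}$, and $a$ is determined by $u$ and the past. At least one of the two vectors $a\pm2uv$ has norm $\|2uv\|$ or more. Hence, for symmetric noise, (3) holds with

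$$
\gamma=\mathrm{median}(\|2uv\|)\sqrt{\omega/(3M)}.\tag{12}
$$

**Randomized quantizer.** The quantizer of [14], used in [3], rounds each entry at random to an adjacent multiple of $\Delta=\|\delta\|/(2^b-1)$. It is spread with $\omega=M/(4(2^b-1)^2)$. Take $z=e/\Delta$, with $z=0$ for zero input. If $f_m$ is the fractional part of $\delta_m/\Delta$, then

$$
\kappa(\delta)=\Delta\sum_mf_m(1-f_m)\ge\tfrac12\mathrm{dist}(\delta,\Delta\mathbb Z^M)\ge\tfrac12\mathrm{dist}(\delta,\Lambda).
$$

Here $\Lambda$ is the finite union of the lines spanned by integer vectors with entries at most $2^b-1$ in magnitude.

Suppose that $M\ge2$, that $u$ has a density, and that $v$ has a density bounded by $\bar p$. Given $u$ and the past, $a+2uv$ is within distance $t$ of a fixed line with probability at most $\min\{1,\bar p\,t/\|u^\perp\|\}$, where $u^\perp$ is the component of $u$ orthogonal to the line. The expectation of this bound does not involve the past and vanishes as $t\to0$. Thus (3) holds with a $\gamma$ that depends only on $M$, $b$ and the agent's own data.

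**Local bit allocation.** The criterion in [3] is $\Phi(b)=\sum_\ell\pi_\ell^2d_\ell\,\omega(b_\ell)$. Here $b_\ell$ ranges over a finite set of bit-rates, and $d_\ell>0$ is a local distortion coefficient, which we take as known to agent $\ell$. Given a common price $\lambda>0$ per bit, let each agent choose

$$
\widehat b_\ell\in\arg\min_b\ \big\{\widehat\pi_\ell^2d_\ell\,\omega(b)+\lambda b\big\}.
$$

Let $R$ be the ratio between the largest and smallest values of $d_\ell\,\omega(b)$. If $\|\widehat\pi-\pi\|\le\varepsilon\|\pi\|$, then every allocation $b$ that uses no more bits in total than $\widehat b$ satisfies

$$
\Phi(\widehat b)\le(1+2\varepsilon\sqrt R)^2\,\Phi(b).\tag{13}
$$

To see this, let $\widehat\Phi$ be the criterion with $\widehat\pi$ in place of $\pi$. Summing the local optimality conditions gives $\widehat\Phi(\widehat b)\le\widehat\Phi(b)$, which is Everett's argument [15]. By the triangle inequality, $\widehat\Phi^{1/2}$ and $\Phi^{1/2}$ differ at any allocation by at most $\varepsilon\sqrt{R\,\Phi(b)}$. Using this at $\widehat b$ and at $b$ gives (13). The total budget is set implicitly through $\lambda$.

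**The adaptation term cannot be removed.** Take $M=1$ and three agents on a directed cycle. Agent $\ell$ gives weight $p_\ell$ to agent $\ell+1$ (modulo 3) and the rest to itself, so that $\pi_\ell\propto1/p_\ell$. Use either quantizer above, $w^o_\ell=0$, $q_0=0$, regressors $\pm\sqrt{H_\ell/2}$, and Gaussian noise. Then

$$
\delta_\ell+q_\ell=(1-\mu H_\ell)\big[(1-p_\ell)q_\ell+p_\ell q_{\ell+1}\big]+\text{Gaussian noise}.
$$

Start from $H_\ell=H$ and weights $(p,p,2p)$, with $\mu H\le p\le1/4$. Multiply the trajectory of agent 3 by $r=1+\mu H/(4p)$. The coefficient of $q_{\ell+1}$ is then divided by $r$ at agent 2 and multiplied by $r$ at agent 3. The quantizers commute with scaling, so the result is another ACTC system, with adjusted noise variances and Hessians in $[H/2,3H/2]$. Agent 1 sees exactly the same signals.

The ratio $(1-p_\ell)/p_\ell$ is multiplied by $r$ at agent 2 and divided by $r$ at agent 3. Hence $\sum_\ell1/p_\ell$, originally $5/(2p)$, grows by at least $(r-1)/(2p)$. The two values of $\pi_1$ thus differ by a factor of at least $1+\mu H/(20p)$. Both systems mix in order $1/(\zeta p)$ iterations, so a relative ambiguity of order $\mu\zeta\eta\tau$ persists even for $T=\infty$. As $K\to\infty$, a suitable $L$ in (7) attains this level up to a logarithmic factor.

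## 5. CONCLUSION

An agent running ACTC can learn its Perron weight from the echo of its own compression errors, and can then set its bit-rate without coordination. For small step-sizes, the minimax listening time is of order $\tau N^{3/2}/(M\varepsilon^2)$. Tuning the slot length requires upper bounds on $\tau$ and $N$, and the admissible step-sizes depend on the network. Choosing the slot length from the observations, and tracking a changing topology, remain open.

## APPENDIX A. PROOF OF LEMMA 1

**Bounds on $\mathcal B$.** We have $\|I-\mu H_k\|\le1$, and $P$ commutes with $B$. Multiplying block norms, and telescoping $\mathcal B^t-B^t$, gives

$$
\|[\mathcal B^t]_{k\ell}\|\le[B^t]_{k\ell},\qquad
\|[\mathcal B^t]_{k\ell}-[B^t]_{k\ell}I\|\le\mu\zeta\eta\,t\,[PB^{t-1}]_{k\ell}.\tag{14}
$$

In the row of an agent $m$ with $H_m>0$, the block norms of $\mathcal B$ sum to at most $1-\mu\zeta\lambda_{\min}(H_m)$. Every agent reaches $m$ in fewer than $N$ steps. Hence $\sum_\ell\|[\mathcal B^N]_{k\ell}\|\le1-c'\mu$ for some $c'>0$, and

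$$
\sum_{t\ge0}\sum_\ell\|[\mathcal B^t]_{k\ell}\|=O(1/\mu).\tag{15}
$$

In particular, $\bar q$ exists and is unique. Since $\sum_\ell\pi_\ell\nabla J_\ell(w^\star)=0$, the stack of these gradients equals $(I-B)y$ for a fixed $y$. Therefore

$$
\bar q-\mathbb 1\otimes w^\star=-\mu\zeta\big[y+(I-\mathcal B)^{-1}(\mathcal B-B)y\big]=O(\mu).\tag{16}
$$

**An elementary inequality.** If $p_t$ denotes a fixed row of $B^t$, then

$$
\sum_{t\ge0}\|p_{t+1}-p_t\|^2\le\frac{\zeta}{1-\zeta}.\tag{17}
$$

To prove it, set $Z_0=I$ and $Z_{j+1}=BZ_j^\top$. Then $Z_{2t}=B^t(B^t)^\top$ and $Z_{2t+1}=B^{t+1}(B^t)^\top$. For $0<r<1$, the matrix $Z=\sum_j(-r)^jZ_j$ satisfies $Z=I-rBZ^\top$.

Let $\bar z>0$ be the largest magnitude of an entry of $Z$. Off-diagonal entries have magnitude at most $r\bar z$, so $\bar z$ is attained at some diagonal position $(m,m)$. There, $(1+rB_{mm})\bar z\le1+r(1-B_{mm})\bar z$. Since $B_{mm}\ge1-\zeta$, we get $2\bar z\le1/(r(1-\zeta))$. For row $\ell$, expanding the squares gives

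$$
\sum_tr^{2t}\|p_t-rp_{t+1}\|^2=2Z_{\ell\ell}-1.
$$

Fatou's lemma as $r\uparrow1$ yields (17).

**Moment bounds.** Suppose first that $x_0=0$, and let $a_i=\max_{\ell,\,j\le i}[\![n_{\ell,j}]\!]$. Orthogonality and (15) give $[\![x_{\ell,i}]\!]=O(\mu^{-1/2})a_i$. Next, write $x_i=Bx_{i-1}+n_i+(\mathcal B-B)x_{i-1}$ and use (2). For zero-sum $\varphi$ with $\|\varphi\|_1\le2$, we obtain

$$
\Big[\!\!\Big[\sum_\ell\varphi_\ell x_{\ell,i}\Big]\!\!\Big]\le\Big[\Big(\sum_t\|\varphi^\top B^t\|^2\Big)^{1/2}+O(\sqrt\mu)\Big]a_i.\tag{18}
$$

Since $\delta_{\ell,i+1}/\mu=[(\mathcal B-I)x_i]_\ell-s_{\ell,i+1}$, we have

$$
[\![n_{\ell,i+1}]\!]^2\le[\![s_{\ell,i+1}]\!]^2+\omega[\![\delta_{\ell,i+1}/\mu]\!]^2=(1+\omega)[\![s_{\ell,i+1}]\!]^2+\omega[\![\,[(\mathcal B-I)x_i]_\ell]\!]^2.\tag{19}
$$

The gradient noise is affine in the iterate, so (16) gives $[\![s_{\ell,i+1}]\!]\le\mathrm{Tr}(R_{s,\ell})^{1/2}+O(\mu)+O(\sqrt\mu)a_i$.

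Let $\bar a^2=(1+\omega)\max_\ell\mathrm{Tr}(R_{s,\ell})$. Apply (17) and (18) with $\varphi^\top$ a row of $B-I$, and note that $\omega\zeta/(1-\zeta)\le1/2$. The square root of the right side of (19) is then at most

$$
\bar a+O(\mu)+\big(2^{-1/2}+O(\sqrt\mu)\big)a_i.
$$

For small $\mu$, induction bounds both this quantity and $a_i$ by $4\bar a$. This proves the third bound in (5). The second follows from (18), because $\sum_t\|\varphi^\top B^t\|^2\le16\tau/3$ by (2).

For the first bound, the spectral norm is at most the trace, which settles the general case. For spread operators,

$$
\mathbb E\|\mathrm{Cov}(n_{\ell,i+1}|\mathcal F_i)\|\le2\|R_{s,\ell}\|+O(\mu)+\frac\omega M[\![\delta_{\ell,i+1}/\mu]\!]^2,
$$

and the last term is at most $16\bar a^2/M$.

For a general $x_0$ with finite second moment, each estimate gains a term that vanishes as $i\to\infty$, so $a_i$ remains bounded. All convolution kernels above are summable for fixed $\mu$. The same inequalities therefore hold between the limits superior, which proves (5) for large $i$. ■

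## APPENDIX B. PROOF OF THEOREM 1

Fix a frame and reset its time origin to zero. Let $V=\|\pi\|^2+\tau^2/L^2$ and $\beta=\rho\pi_k+4\cdot2^{-L/\tau}$.

**The response.** Let $h_t$ equal $-1/L$ in the baseline slot, $1/L$ in the listening slot, and zero otherwise. Since $\sum_th_t=0$, recursion (4) gives $Y=\mu\zeta\,y_{4L}$, where

$$
\Gamma_{j\ell}=\sum_{t\ge j}h_t[\mathcal B^{t-j}]_{k\ell},\quad
y_0=\sum_\ell\Gamma_{0\ell}x_{\ell,0},\quad
\nu_j=\sum_\ell\Gamma_{j\ell}n_{\ell,j},\quad
y_j=y_{j-1}+\nu_j.
$$

By (14), $\|\Gamma_{j\ell}\|\le2\pi_\ell+L^{-1}\sum_{t\ge0}|[B^t]_{k\ell}-\pi_\ell|$. By (2), the last terms sum over $\ell$ to at most $4\tau/L$. Hence $\sum_\ell\|\Gamma_{j\ell}\|^2\lesssim V$, and (5) gives

$$
\mathbb E\|\mathrm{Cov}(\nu_j|\mathcal F_{j-1})\|\lesssim\sigma^2V,\qquad[\![\nu_j]\!]^2\lesssim M\sigma^2V.\tag{20}
$$

By (14), replacing $\mathcal B$ with $B$ changes $y_0$ by at most $2\rho\sqrt{c/\mu}$ in the norm $[\![\cdot]\!]$. What remains is $\sum_\ell\varphi_\ell(x_{\ell,0}-x_{k,0})$, for a zero-sum $\varphi$ with $\|\varphi\|_1\le4\tau/L$. Using (5), (20) and $\tau\le L$, we find

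$$
[\![y_j]\!]^2\lesssim ML\sigma^2V+\rho^2c/\mu,\qquad0\le j\le4L.\tag{21}
$$

For $j$ in the recording slot, $\Gamma_{jk}$ is an average of blocks $[\mathcal B^t]_{kk}$ with $L<t\le4L$. An entry of a zero-sum vector is at most half its $\ell_1$ norm. Thus (2) places both $[B^t]_{kk}$ and $[PB^{t-1}]_{kk}$ within $2\cdot2^{-L/\tau}$ of $\pi_k$. With (14), this gives

$$
\|\Gamma_{jk}-\pi_kI\|\le\beta.\tag{22}
$$

**The numerator.** Summation by parts gives

$$
S_{4L}^\top y_{4L}=\sum_j\chi_jz_j^\top y_{j-1}+\sum_jS_{j-1}^\top\nu_j+\sum_j\chi_jz_j^\top\nu_j.\tag{23}
$$

The first two sums consist of martingale differences. The conditional covariance of $z_j$ is at most $I$, so each term of the first sum has second moment bounded by (21). The cap ensures that $\|S_j\|\le3\sqrt{ML}$. By (20), each term of the second sum therefore has second moment $\lesssim ML\sigma^2V$.

The third sum contains the echo. Let $\mathcal G_j$ comprise $\mathcal F_{j-1}$ and all randomness at time $j$ except that of $Q_k$. Write $\nu_j=\nu'+\Gamma e$, where $\nu'$ is $\mathcal G_j$-measurable, $\Gamma=\Gamma_{jk}/\mu$ and $e=e_{k,j}$. Given $\mathcal G_j$, the mean of $z_j^\top\nu_j$ is $\tilde\kappa_j=\sum_m\Gamma_{mm}\mathbb E\,z_me_m$. Each $\mathbb E\,z_me_m$ is nonnegative, so (22) implies

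$$
|\mu\tilde\kappa_j-\pi_k\kappa(\delta_{k,j})|\le\beta\,\kappa(\delta_{k,j}).\tag{24}
$$

Still conditioning on $\mathcal G_j$, expand $z^\top\Gamma e-\tilde\kappa_j$ into its centered diagonal terms and the terms $\Gamma_{mm'}z_me_{m'}+\Gamma_{m'm}z_{m'}e_m$ for $m<m'$. These are mutually orthogonal by Assumption 3. Consequently,

$$
\mathrm{Var}(z^\top\Gamma e)\le2\sum_{m,m'}\Gamma_{mm'}^2\,\mathbb Ee_{m'}^2=2\,\mathbb E\|\Gamma e\|^2.
$$

Also, $\mathrm{Var}(z^\top\nu')\le\|\nu'\|^2$. Hence $\chi_j(z_j^\top\nu_j-\tilde\kappa_j)$ is a martingale difference with second moment at most $4[\![\nu_j]\!]^2$.

Summing (23) over all frames now gives $\sum\chi_j\tilde\kappa_j+W_0$, where $W_0$ is a sum of three martingales and

$$
\mathbb EW_0^2\lesssim KL\,(ML\sigma^2V+\rho^2c/\mu).\tag{25}
$$

By (6) and (24), $|\widehat\pi_k-\pi_k|\le\beta+\mu|W_0|/\sum D$ whenever $\sum D>0$.

**The denominator.** Given the start of a frame, $\mathbb E\|S_{j-1}\|^2\le ML$. Thus $\chi_j=1$ with probability at least $3/4$ at each recording time. Consider the fraction of recording times at which $\chi_j=1$ and $\kappa(\delta_{k,j})\ge\mu\gamma M$. It lies in $[0,1]$, and by (3) its conditional mean is at least $3/16$.

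By the Azuma–Hoeffding inequality, the $K$ fractions sum to at least $K/8$ with probability at least $1-e^{-K/128}$. On this event, $\sum D\ge\mu\gamma MLK/8$. Taking $W=8W_0/(\gamma MLK)$ proves (7), and (25) gives (8). ■

## APPENDIX C. PROOF OF THEOREM 2

We use Le Cam's two-point method [16].

**The two systems.** Call agents $3,\dots,N$ the *core*, and let $N_c=N-2$. Define a row-stochastic matrix $P_\theta$ as follows:

- Agent 1 listens to agent 2.
- Agent 2 listens uniformly to the core.
- Each core agent gives weight $\theta$ to agent 1 and spreads the rest uniformly over the core.

Set $\zeta=1/4$, $\alpha=8/\tau\le1/4$ and $P=(1-4\alpha)I+4\alpha P_\theta$. Then $B=(1-\alpha)I+\alpha P_\theta$. The two systems use $\theta=1/N$ and $\theta'=\theta+h$, where $h=5\varepsilon/N$. Note that $\theta'\le2/N\le1/8$.

In either system, the rows of $P_\theta^j$ share a common component of mass at least $(7/8)^3$ for every $j\ge3$. The matrix $B^\tau$ is a mixture of these powers, with a binomial exponent of mean 8. By Chebyshev's inequality, the exponent is at least 3 with probability at least $7/9$. Since $(7/8)^3(7/9)>1/2$, the integer $\tau$ is a mixing time.

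We have $\pi_1=\pi_2=\theta/(1+2\theta)$, and the remaining mass is uniform on the core. In both systems, $\|\pi\|^2\le1/N_c+8/N^2\le2/N$. The two values of $\pi_1$ differ by at least $(4/5)^2h>2\sqrt2\,\varepsilon/N$. No estimate can therefore satisfy (9) for both.

All agents use (11) with $\omega=1$, and have $w_\ell^o=0$. The regressors are uniform on the sphere of radius $\sqrt M$. The noise $v$ is symmetric, and $4Mv^2$ is chi-squared with $M$ degrees of freedom. Then $2uv$ is a standard Gaussian vector, $R_{s,\ell}=I$ and $\bar q=0$. Lemma 1 and (12) prove part i).

**Reduction to Gaussian inputs.** Let $\tilde v_{\ell,i}=v_{\ell,i}-u_{\ell,i}^\top w_{\ell,i-1}$ and $\xi_{\ell,i}=2u_{\ell,i}\tilde v_{\ell,i}$. Recursion (1) is exactly

$$
x_{\ell,i}=x_{\ell,i-1}+Q_\ell\big([(B-I)x_{i-1}]_\ell+\xi_{\ell,i}\big),\qquad x_0=0.\tag{26}
$$

Define the *ideal* system by replacing $\tilde v$ with $v$. Its inputs $\xi_{\ell,i}$ are independent standard Gaussians, and the law of $x$ does not depend on $\mu$.

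Since $v$ has a density, the law of $(u,v-u^\top w)$ tends to that of $(u,v)$ in total variation as $w\to0$. In the ideal system, $w=\mu\zeta Px\to0$ as $\mu\to0$. Coupling the two systems step by step shows that, for fixed $T$, their total variation distance vanishes with $\mu$. Agent 1 recovers its data from $(u_1,\tilde v_1)$ and its own iterates, by a map that does not involve $\theta$.

It therefore suffices to compare the ideal systems. We may even give agent 1 the input and the probe of the quantizer of agent 2, which determine the received message and its dither.

**Hiding the change of $\theta$.** Run the $\theta$-system with inputs $\xi$, and call its state $x$. Run the $\theta'$-system with the same probes and with shifted inputs $\xi'$, and call its state $x+y$. Let $\bar x$ and $\bar y$ denote averages over the core, and let $\lambda=\alpha/\sqrt{N_c}$. The shifted inputs are

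$$
\xi'_{1,i}=\xi_{1,i},\qquad
\xi'_{2,i}=\xi_{2,i}-\alpha\bar y_{i-1},\qquad
\xi'_{\ell,i}=\xi_{\ell,i}-(\lambda-\alpha\theta')\bar y_{i-1}\quad(\ell\ge3).\tag{27}
$$

The core thus removes the discrepancy slowly, while agent 2 conceals what remains. By induction in (26), agents 1 and 2 have identical quantizer inputs in the two runs, and $y_{1,i}=y_{2,i}=0$. Agent 1 therefore makes identical observations.

At a core agent, the quantizer inputs at time $i+1$ differ by

$$
f_{\ell,i}=\alpha(\bar y_i-y_{\ell,i})+\alpha h\,r_i-\lambda\bar y_i,\qquad r_i\triangleq x_{1,i}-\bar x_i.\tag{28}
$$

Hence $y_{\ell,i+1}=y_{\ell,i}+f_{\ell,i}+\tilde e_{\ell,i+1}$, where $\tilde e$ is the difference of the quantization errors. By (11), these differences are orthogonal across agents and times, and $[\![\tilde e_{\ell,i+1}]\!]\le[\![f_{\ell,i}]\!]$.

**Size of the discrepancy.** In the unshifted run, $x_i=Bx_{i-1}+n_i$ with orthogonal noise terms. By (17), $[\![n_{\ell,i}]\!]^2\le2M+\frac13\max_{m,\,j<i}[\![n_{m,j}]\!]^2$. It follows that $[\![n_{\ell,i}]\!]^2\le3M$.

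We can write $r_i=\sum_t\varphi^\top B^tn_{i-t}$, with $\varphi$ of zero sum and $\|\varphi\|_1=2$. Variables at nonpositive times are taken to be zero. Then (2) gives

$$
[\![r_i]\!]^2\le16M\tau,\qquad
\Big[\!\!\Big[\sum_{j\ge0}(1-\lambda)^jr_{i-j}\Big]\!\!\Big]\le4\tau\sqrt{3M/\lambda}.\tag{29}
$$

For the second bound, use orthogonality in $j$ for each fixed lag $t$ and each fixed agent, and then the triangle inequality.

Let $F=\max_{\ell\ge3,\,i\le T}[\![f_{\ell,i}]\!]$ and $G=\max_{i\le T}[\![\bar y_i]\!]$. Both are finite. The deviation $y_\ell-\bar y$ contracts by the factor $1-\alpha$ at each step, and is driven by orthogonal terms of norm at most $F$. Therefore $[\![y_{\ell,i}-\bar y_i]\!]\le F/\sqrt\alpha$. Since $\sqrt\alpha\le1/2$, relations (28) and (29) give

$$
F\le Ch\sqrt M+2\lambda G.
$$

Averaging over the core gives $\bar y_{i+1}=(1-\lambda)\bar y_i+\alpha h\,r_i+N_c^{-1}\sum_{\ell\ge3}\tilde e_{\ell,i+1}$. By (29),

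$$
G\le32h\sqrt{3M/\lambda}+F/\sqrt{N_c\lambda}.
$$

Since $2\sqrt{\lambda/N_c}\le1/2$, the last two inequalities imply $G^2\lesssim h^2M/\lambda$.

**Information bound.** The shifts in (27) depend only on the past, and the past of $\xi$ can be recovered from that of $\xi'$ and the probes. Also, $|\lambda-\alpha\theta'|\le\lambda$. By the chain rule, the Kullback–Leibler divergence of the shifted driving variables from the unshifted ones is at most

$$
\frac T2\,(\alpha^2+N_c\lambda^2)\,G^2\ \lesssim\ T\alpha h^2M\sqrt{N_c}\ \lesssim\ \frac{TM\varepsilon^2}{\tau N^{3/2}}.\tag{30}
$$

Driven by $\xi'$, the $\theta'$-system produces the observations of the $\theta$-system. Driven by $\xi$, it produces its own. By data processing, (30) therefore bounds the divergence between the two observation laws.

For small $c_0$, Pinsker's inequality makes their total variation distance at most $1/6$. For small $\mu$, the distance between the actual observation laws is then at most $1/3$. The two intervals defined by (9) are disjoint, so the two failure probabilities of any estimator sum to at least $2/3$. ■
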